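# Neural Sampling as Redraw and Rotation: A Short Proof for Spiking Networks with an Absolute Refractory Period

Claude

*Autonomous unpublished manuscript*

## Abstract

Buesing, Bill, Nessler and Maass showed that a network of stochastic spiking neurons can sample from any strictly positive distribution over finitely many binary variables. The membrane potentials must equal the conditional log-odds, and each spike must be followed by an absolute refractory period as long as its postsynaptic effect. Their central theorem, which concerns discrete time, was proved by computing conditional distributions and verifying balance equations. Here we give a proof of a few lines under the same assumptions. The update of a neuron is a redraw between two states, followed by a rotation of its refractory counter, and each step preserves the target distribution by inspection. A separate short argument, based on reflecting the spike train, proves the corresponding theorem in continuous time without a differential equation or a passage to the limit.

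## Author Summary

In the neural sampling model, a spike starts a countdown during which the neuron is active and cannot fire again. A countdown runs in only one direction, so the usual correctness test for sampling algorithms, detailed balance, does not apply. We split each update into two parts. The random part is an ordinary choice between two states with the correct odds. The one-directional part only exchanges states of equal probability. Neither part changes the distribution that the network is meant to represent.

## Introduction

The variability of cortical activity has been interpreted as sampling from a probability distribution [1,2]. Buesing et al. [3] gave this hypothesis a precise form for spiking neurons, as a Markov chain Monte Carlo (MCMC) method that they called *neural sampling*. The model has since been applied to graphical models [4], integrate-and-fire networks [5] and constraint satisfaction [6].

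Its correctness rests on Theorem 1 of [3], which states that the discrete time dynamics are irreducible and aperiodic and have a specified invariant distribution. The original proof of invariance takes three lemmata. The first computes the conditional distributions of an augmented model. The second verifies the balance equations of one neuron in three cases, using identities for the logistic function. The third transfers the result to the network through a chain of seven equivalences. A continuous time version is treated there with a Fokker-Planck equation.

Two other approaches are closely related. Stewart and Sahani [7] prove a much more general theorem for point processes in continuous time, which includes the continuous time neural sampler but does not treat the discrete time operator. They construct Gibbs samplers that update successive arcs of a circle, and then let the arcs shrink, using a convergence theorem for point processes. In the analysis of wireless networks, Jiang and Walrand [8] obtain the invariant distribution of a different chain with countdown variables by identifying its time reversal, a classical technique [9].

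Here we prove Theorem 1 of [3] in full, without its lemmata, a limit or a reversed chain. We factor the update of a neuron exactly into a two-state redraw and a permutation. The only calculation left is one ratio of two probabilities. The ingredients are familiar: the redraw is Barker's rule [10], and reversible steps have long been combined with measure-preserving maps to build non-reversible samplers [11,12]. Our contribution is the observation that the update of [3] already has this form, and the proof that results. The theorems themselves are known.

We first recall one fact about Markov chains, and then state the results for discrete and for continuous time. Complete proofs are given in Methods. The discrete time proof does not depend on the continuous time material.

## Results

### Recapitulation of invariant distributions

A distribution $q$ is invariant under a transition operator $P$ if $Pq=q$. If several operators leave $q$ invariant, so does their composition.

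For uniqueness we use Doeblin's argument, which was applied to spiking networks in [7,13]. Suppose that $P$ moves every state to one fixed state $o$ with probability at least $\varepsilon\in(0,1)$. Then $Pq=\varepsilon\delta_o+(1-\varepsilon)Qq$ for some transition operator $Q$. The first term cancels in a difference, and $Q$ does not increase total variation distance. Hence any two distributions satisfy

$$
\|Pq-Pq'\|\le(1-\varepsilon)\,\|q-q'\|. \tag{1}
$$

An invariant distribution of $P$ is therefore unique, and the chain converges to it from every initial distribution.

### Neural sampling in discrete time

Let $p$ be a strictly positive distribution on $\{0,1\}^K$, and let $\tau\ge1$ be an integer. Neuron $k$ carries a counter $\zeta_k\in\{0,1,\dots,\tau\}$. It is active, $z_k=1$, if $\zeta_k>0$, and otherwise $z_k=0$. Its membrane potential depends only on the activities $\mathbf z_{\setminus k}$ of the other neurons, and satisfies the *neural computability condition*

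$$
u_k=\log\frac{p(z_k=1\mid\mathbf z_{\setminus k})}{p(z_k=0\mid\mathbf z_{\setminus k})}. \tag{2}
$$

The operator $T_k$ changes only $\zeta_k$, as follows.

- If $\zeta_k\ge2$, the counter decreases by 1.
- If $\zeta_k\le1$, the neuron fires with probability $\sigma(u_k-\log\tau)$, where $\sigma(x)=1/(1+e^{-x})$. Firing sets $\zeta_k=\tau$, and silence sets $\zeta_k=0$.

Thus the odds of firing against silence are $e^{u_k}/\tau$ to 1. One time step of the network is $T=T_1\circ\dots\circ T_K$.

The target distribution on the state space $S=\{0,\dots,\tau\}^K$ is

$$
\pi(\boldsymbol\zeta)=p(\mathbf z)\,\tau^{-(z_1+\dots+z_K)}. \tag{3}
$$

It divides the mass $p(\mathbf z)$ equally among the states with activity pattern $\mathbf z$, so its marginal over $\mathbf z$ is $p$. This is the distribution $p(\boldsymbol\zeta,\mathbf z)$ of equation (7) in [3].

**Theorem 1** (Buesing et al. [3]). *Let $p$ be strictly positive and let (2) hold. Then $T$ is irreducible and aperiodic on $S$, and $\pi$ is its unique invariant distribution. From any initial state, the distribution of $\mathbf z$ converges to $p$.*

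The proof performs $T_k$ in two steps.

1. **Redraw.** If $\zeta_k\in\{0,1\}$, choose it afresh as 1 or 0, with odds $e^{u_k}/\tau$ to 1. Otherwise do nothing.
2. **Rotation.** Apply to $\zeta_k$ the cyclic permutation $\tau\to\tau-1\to\dots\to1\to\tau$, leaving 0 fixed. For $\tau=1$ this is the identity.

Table 1 shows that these steps reproduce $T_k$ exactly. Lemma 1 in Methods shows that each preserves $\pi$.

**Table 1. The update of one neuron in two steps.**

| Old counter | Probability | After redraw | After rotation |
|---|---|---|---|
| $j\ge2$ | $1$ | $j$ | $j-1$ (refractory) |
| $0$ or $1$ | $\sigma(u_k-\log\tau)$ | $1$ | $\tau$ (spike) |
| $0$ or $1$ | $1-\sigma(u_k-\log\tau)$ | $0$ | $0$ (silence) |

Theorem 1 also covers inference with clamped neurons. The conditional distribution of the unclamped variables is strictly positive and has the same log-odds (2), so the theorem applies to it.

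### Neural sampling in continuous time

Now let $\tau>0$ be real and $\zeta_k\in[0,1]$, again with $z_k=1$ exactly when $\zeta_k>0$. A positive counter decreases at speed $1/\tau$. A neuron with $\zeta_k=0$ fires at rate $e^{u_k}/\tau$, and firing sets $\zeta_k=1$.

Define a distribution $\pi_c$ by drawing $\mathbf z$ from $p$, giving the active neurons independent uniform counters in $(0,1)$, and setting the other counters to 0.

**Theorem 2** (see [3,7]). *Let $p$ be strictly positive and let (2) hold. Then $\pi_c$ is the unique invariant distribution of the continuous time network. From any initial state, the distribution of $\boldsymbol\zeta(t)$ converges to $\pi_c$ in total variation, and hence that of $\mathbf z(t)$ converges to $p$.*

The proof shows that a spike train started from $\pi_c$ has the same density as its mirror image. The reflection that we use appears in Section 4.2 of [7], where it describes the time reversal of a process already known to be in equilibrium. Here it serves to establish the equilibrium, in the spirit of [8,9].

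## Discussion

The factorization accounts for the details of the discrete time model. The term $-\log\tau$ arises because the redraw compares the resting state with just one of $\tau$ equally likely active states. A neuron may fire from $\zeta_k=1$ as well as from $\zeta_k=0$ because these are the two states being redrawn. The one-directional countdown is confined to a permutation that $\pi$ cannot detect. The logistic identities of the original proof are therefore unnecessary. Since both steps act on the whole network state, there is also no transfer from a conditional to a joint distribution.

The factorization also connects the model to the circle construction of Stewart and Sahani [7]. Write a counter as $\tau$ bits, the $j$-th of which is 1 exactly when $\zeta_k=j$. The redraw is then a Gibbs update of the first bit, and the rotation brings each bit to the first position in turn. In [7], Gibbs samplers on a circle approximate the process of interest. In discrete time the correspondence is exact.

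Both proofs use the absolute refractory period. We make no claim about relative refractory mechanisms, for which [3] proves only local correctness, or about other shapes of postsynaptic potentials.

## Methods

### Mathematical details

**Notation.** Our $T_k$ is written $T^k$ in [3], and we reserve superscripts for powers. In [3] a state is a pair $(\boldsymbol\zeta,\mathbf z)$. Every application of $T$ produces a pair in which $z_k=1$ exactly when $\zeta_k>0$, and all other pairs have target probability zero. Invariance and uniqueness on $S$ therefore give the same statements on the set of all pairs. Irreducibility necessarily refers to $S$, since the other pairs are never entered.

### Details to neural sampling in discrete time

**Lemma 1.** *Each operator $T_k$ leaves $\pi$ invariant.*

*Proof.* By Table 1, $T_k$ is the redraw followed by the rotation.

The redraw acts within pairs of states that differ only in whether $\zeta_k$ is 1 or 0. It pools the mass of such a pair and divides it in the ratio $e^{u_k}/\tau$ to 1. By (2) and (3), this is the ratio that $\pi$ already has:

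$$
\frac{\pi(\zeta_k=1,\boldsymbol\zeta_{\setminus k})}{\pi(\zeta_k=0,\boldsymbol\zeta_{\setminus k})}=\frac{e^{u_k}}{\tau}.
$$

The rotation permutes $S$ without changing $\mathbf z$, and $\pi$ depends only on $\mathbf z$. So both steps preserve $\pi$. ∎

*Proof of Theorem 1.* By Lemma 1, $T\pi=\pi$.

As in [3], we connect any two states by way of the resting state. From any initial state, let all neurons stay silent for $\tau$ steps, which brings every counter to 0. To reach a given $\boldsymbol\eta\in S$ in the next $\tau$ steps, let neuron $k$ fire only at the $\eta_k$-th of them, and not at all if $\eta_k=0$. Its counter then ends at $\eta_k$. Every choice along this path has positive probability, because all $u_k$ are finite.

Thus all entries of $T^{2\tau}$ are positive, so $T$ is irreducible and aperiodic. Inequality (1) with $P=T^{2\tau}$ gives uniqueness and convergence. ∎

### Details to neural sampling in continuous time

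We rescale time so that $\tau=1$. The total firing rate is then

$$
\lambda(\mathbf z)=\sum_{k:\,z_k=0}e^{u_k}.
$$

We represent rest by $\zeta_k=0$, as in the main text of [3]. The Methods of [3] replace this value by an independent uniform label in a small negative interval, which has no influence on the spikes.

**Lemma 2.** *If $\boldsymbol\zeta(0)$ has distribution $\pi_c$, then so does $\boldsymbol\zeta(t)$ for every $t>0$.*

*Proof.* Assign to each initially active neuron a spike at time $\zeta_k(0)-1$. Let $\omega$ be the record of all spikes in $(-1,t)$. Almost surely it consists of one finite list of times for each neuron, with gaps greater than 1. A spike at time $r$ makes its neuron active on $[r,r+1)$, so $\omega$ determines the trajectory on $[0,t]$. We equip the records with Lebesgue measure on the spike times, for each choice of spike counts. We ignore the null set on which two switches of $\mathbf z$ coincide or a switch occurs at $0$ or $t$.

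Let $U$ and $D$ be the sets of times in $(0,t)$ at which a neuron switches on and off, respectively. At each such time put $\rho(s)=p(\mathbf z(s+))/p(\mathbf z(s-))$. The density of $\omega$ is

$$
f(\omega)=p(\mathbf z(0))\,\exp\!\Big(-\int_0^t\lambda(\mathbf z(s))\,ds\Big)\prod_{s\in U}\rho(s). \tag{4}
$$

The first factor is the density of the initial spikes under $\pi_c$. The exponential is the product of the probabilities of no firing between consecutive switches, where the rates are constant. Each spike at a time $s\in U$ contributes its rate $e^{u_k}$, which equals $\rho(s)$ by (2).

Let $\omega^*$ be the record obtained by moving every spike from $r$ to $t-1-r$. This map is an involution of the set of records and preserves Lebesgue measure. Away from switches, the activity of $\omega^*$ at time $s$ is $\mathbf z(t-s)$. So the integral in (4) is unchanged, while each off-switch becomes an on-switch with the reciprocal ratio. Hence

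$$
\frac{f(\omega)}{f(\omega^*)}=\frac{p(\mathbf z(0))}{p(\mathbf z(t))}\prod_{s\in U\cup D}\rho(s)=1,
$$

because the product telescopes.

Thus $\omega^*$ has the same distribution as $\omega$, and its initial state $\boldsymbol\zeta^*(0)$ has distribution $\pi_c$. A spike at $r\in(t-1,t)$ gives $\zeta_k(t)=1-(t-r)$ and $\zeta_k^*(0)=t-r$. If neuron $k$ has no such spike, both counters are 0. So $\boldsymbol\zeta(t)$ arises from $\boldsymbol\zeta^*(0)$ by replacing every nonzero counter $x$ with $1-x$. This replacement preserves $\pi_c$. ∎

*Proof of Theorem 2.* Invariance is Lemma 2. Let $\Lambda=\max_{\mathbf z}\lambda(\mathbf z)$, which is positive and finite. From any state, no neuron fires during one unit of time with probability at least $e^{-\Lambda}$, and in that case all counters end at 0. Inequality (1), applied to the transition operator for one unit of time, gives uniqueness and convergence. ∎

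## References

1. Hoyer P, Hyvärinen A (2003) Interpreting neural response variability as Monte Carlo sampling of the posterior. In: Advances in Neural Information Processing Systems (NIPS 2002).
2. Fiser J, Berkes P, Orbán G, Lengyel M (2010) Statistically optimal perception and learning: from behavior to neural representations. Trends Cogn Sci 14: 119–130.
3. Buesing L, Bill J, Nessler B, Maass W (2011) Neural dynamics as sampling: a model for stochastic computation in recurrent networks of spiking neurons. PLoS Comput Biol 7: e1002211.
4. Pecevski D, Buesing L, Maass W (2011) Probabilistic inference in general graphical models through sampling in stochastic networks of spiking neurons. PLoS Comput Biol 7: e1002294.
5. Petrovici MA, Bill J, Bytschok I, Schemmel J, Meier K (2016) Stochastic inference with spiking neurons in the high-conductance state. arXiv:1610.07161.
6. Jonke Z, Habenschuss S, Maass W (2014) A theoretical basis for efficient computations with noisy spiking neurons. arXiv:1412.5862.
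7. Stewart CA, Sahani M (2026) Sampling on discrete spaces with temporal point processes. arXiv:2603.09089.
8. Jiang L, Walrand J (2010) Approaching throughput-optimality in distributed CSMA scheduling algorithms with collisions. arXiv:1011.3594.
9. Kelly FP (1979) Reversibility and Stochastic Networks. Wiley.
10. Barker AA (1965) Monte Carlo calculations of the radial distribution functions for a proton-electron plasma. Aust J Phys 18: 119–133.
11. Horowitz AM (1991) A generalized guided Monte Carlo algorithm. Phys Lett B 268: 247–252.
12. Diaconis P, Holmes S, Neal RM (2000) Analysis of a nonreversible Markov chain sampler. Ann Appl Probab 10: 726–752.
13. Habenschuss S, Jonke Z, Maass W (2013) Stochastic computations in cortical microcircuit models. PLoS Comput Biol 9: e1003311.
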